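\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Code}{\mathsf{C}}
\newcommand{\SRU}{\operatorname{SRU}}

\begin{document}
\title{Sequential Multidimensional Universal Source Coding of Lempel-Ziv Type Beyond the Surface Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a sequential algorithm of Lempel-Ziv type for finite-alphabet arrays of dimension $d\ge2$, in which pointers select only among words that agree with the data already decoded around the current block. It compresses almost every realization of every stationary process to the entropy of its ergodic component. On every individual array of side $n$, it comes within $O((\log n)^{-1/(d-1)})$ per site of every normalized finite-range model. For finite-range Gibbs measures its redundancy is $O(1/\log n)$ at all temperatures if $d=2$, and under strong spatial mixing for all $d$. These rates use weighted pointers; fixed-length pointers add $O(\log\log n/\log n)$. In contrast, for the Ising model with small nonzero coupling, the algorithm of Krueger, Mont\'ufar, Seiler, and Siegmund-Schultze has redundancy of exact order $(\log n)^{-1/d}$, and the classical Lempel-Ziv code along a fixed scan does no better.
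\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} subject of this paper is the speed at which sequential dictionary codes for multidimensional arrays approach the entropy.

The Lempel-Ziv (LZ) algorithm~\cite{LZ78} cuts a sequence into words, each extending an earlier word by one symbol. For memoryless and Markov sources its redundancy, the excess code length per symbol, is $O(1/\log n)$~\cite{LS,Savari}. Lempel and Ziv~\cite{LZ86} ran the algorithm along a Peano-Hilbert curve and proved asymptotic optimality for individual pictures. Krueger, Mont\'ufar, Seiler, and Siegmund-Schultze~\cite{KMSS} expected such a scan to converge suboptimally. They introduced a sequential algorithm, $\SRU_\phi$, that parses a $d$-dimensional array directly into cubes. Their main theorem states that its compression ratio tends to the entropy for almost every realization of an ergodic process. It gives no rate, and the influence of the parameter $\phi$ on the rate is left open.

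Both approaches meet the same obstacle. A copied block has about $\log n$ sites, so a fraction at least of order $(\log n)^{-1/d}$ of them lies on its surface, and the pointer ignores the correlations across this surface. We turn this into an almost sure lower bound for mixing Gibbs measures in which neighboring sites interact. It covers $\SRU_\phi$ and the LZ algorithm along any fixed scan. For $\SRU_\phi$ we prove a matching upper bound, for every $\phi$. We also note that the theorem of~\cite{KMSS} needs a restriction, since it fails for constant arrays when $d\ge2$.

We then construct a sequential algorithm that passes this barrier. Each word records a block together with its \emph{collar}, the previously encoded symbols around it. The decoder knows the collar, so the pointer only has to distinguish words that agree with it. The resulting code satisfies the conclusion of~\cite{KMSS} for all ergodic processes, and its extension to all stationary ones. This follows from a bound that holds for every individual array. With weighted pointers, the redundancy has the one-dimensional order $1/\log n$ for all planar finite-range Gibbs measures, including critical ones, and for the mixing ones in every dimension.

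The closest earlier rate result that we know is due to Jia and Yang~\cite{JY}. For $d=2$ they identified the boundary effect in multilevel pattern matching. By adding contexts, they reduced its redundancy bound from $O(1/\sqrt{\log n})$ to $O(1/\log n)$, against arithmetic codes with a finite causal template satisfying a side condition. Their code processes a whole image level by level. Ours is sequential, attains that order against all finite causal templates in the plane, and extends it to Gibbs measures, whose causal conditional probabilities generally have unbounded range.

Several of our ingredients are known. Incremental parsing with side information, and the inequality used to analyze it, come from Ziv~\cite{Ziv85} and Uyematsu and Kuzuoka~\cite{UK}. Dictionaries selected by a context appear in~\cite{HLV}. Our weighted pointers use Langdon's probabilistic reading of the LZ tree~\cite{Langdon}; see also~\cite{SW}. Conditioning on decoded rows of a Markov image is studied in~\cite{RN}. Parsing in shells and allowing words to recur are taken from~\cite{KMSS}.

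Section~\ref{sec:settings} fixes the notation and the source models. Section~\ref{sec:copy} proves the barrier and determines the rate of $\SRU_\phi$. Section~\ref{sec:alg} defines the new algorithm, and Section~\ref{sec:opt} proves our main result, Theorem~\ref{thm:main}. Section~\ref{sec:remarks} discusses its scope.

\section{Settings}\label{sec:settings}

Throughout, $d\ge2$ and $\Acal$ is an alphabet with $2\le A<\infty$ symbols. Codes are strings over $\Acal$, and logarithms have base $A$. The restriction of an array $x$ to a set $S$ is $x(S)$. We put $\Lambda_n=\{0,\dots,n-1\}^d$ and $x^n=x(\Lambda_n)$, and call the elements of $\Acal^{\Lambda_k}$ $k$-words. Distances refer to the maximum norm, with closed balls $B_\rho(u)$. A box $B$ is a product of $d$ integer intervals, and $\partial B$ is the set of its sites with a nearest neighbor outside $B$.

A stationary measure $\mu$ on arrays indexed by $\Z_{\ge0}^d$ is identified with its stationary extension to $\Z^d$. We write $\mu(x(S))$ for cylinder probabilities, $\mu^n$ for the law of $x^n$, and $h=h(\mu)=\lim H(\mu^n)/n^d$. Implied constants never depend on $x$ or $n$. In almost sure statements, the meaning of ``large $n$'' may depend on $x$.

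For $\psi\colon\Acal^{\Lambda_R}\to[0,\infty)$ and a box $B$, let
\[
W_B(x):=\prod_{u:\,u+\Lambda_R\subseteq B}\psi(x(u+\Lambda_R)),\qquad Z_B:=\sum_{w\in\Acal^B}W_B(w).
\]
For $K\ge0$, we call $\psi$ an \emph{$(R,K)$-model} if $\psi\le A^K$ and $Z_B\le A^{K|\partial B|}$ for all boxes $B$. Thus $W_B$ has total mass at most one, up to a surface factor. There are three main examples.

\emph{Causal templates.} Let $\psi$ be a conditional probability of one symbol given lexicographically earlier symbols of $\Lambda_R$, with zeros allowed. Summing out the sites of $B$ in reverse order shows that $\psi$ is an $(R,dR)$-model.

\emph{Block distributions.} Let $\psi=p^{1/R^d}$ for a distribution $p$ on $R$-words. Then $W_B$ is the geometric mean of $R^d$ products, one for each shift of the grid $R\Z^d$. Each product involves disjoint blocks that miss at most $2dR|\partial B|$ sites. Bounding the geometric mean by the arithmetic mean shows that $\psi$ is an $(R,2dR)$-model.

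\emph{Gibbs measures.} In this paper, a Gibbs measure is a stationary $\mu$ whose conditional law on each finite set, given all other sites, is proportional to the product of a strictly positive $\psi$ over the translates of $\Lambda_R$ meeting that set. So the range is finite and the temperature is arbitrary. Tiling large cubes by copies of $B$ gives $\log Z_B=P|B|+O(|\partial B|)$, where $P$ is the pressure. We divide $\psi$ by $A^P$. Then $\psi$ is an $(R,K)$-model for some $K$, and
\begin{equation}\label{eq:gibbs}
\log\mu(x(B)\mid x(S))=\log W_B(x)+O(|\partial B|)
\end{equation}
for every finite $S$ disjoint from $B$. All conditional probabilities of a single symbol, given other sites, lie in $[\delta,1-\delta]$ for some $\delta>0$. In particular $h>0$.

We call a Gibbs measure \emph{mixing} if there are $C_0,\gamma>0$ such that
\begin{equation}\label{eq:ssm}
\left|\log\frac{\mu(x(u)\mid x(S))}{\mu(x(u)\mid x(S\cap B_\rho(u)))}\right|\le C_0e^{-\gamma\rho}
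\end{equation}
for all $x$, $\rho\ge0$, finite $S$, and $u\notin S$. This is strong spatial mixing. It holds under Dobrushin's condition~\cite[Ch.~8]{Georgii}, hence at high temperature. By the chain rule, finite sets $S,S'$ at distance greater than $\rho$ then satisfy
\begin{equation}\label{eq:far}
|\log\mu(x(S)\mid x(S'))-\log\mu(x(S))|\le2C_0|S|e^{-\gamma\rho}.
\end{equation}
The summands of $\log W_{\Lambda_k}$ therefore have summable covariances, and \eqref{eq:gibbs} gives
\begin{equation}\label{eq:var}
\mathbb E\,(\log\mu(x^k)+hk^d)^2=O(k^{2d-2}).
\end{equation}
By Chebyshev's inequality and the Borel-Cantelli lemma, almost surely
\begin{equation}\label{eq:aep}
-\log\mu(x^n)=hn^d+o(n^d/\log n).
\end{equation}

Finally, a Gibbs measure is \emph{coupled} if any two nearest neighbors are dependent given each configuration of the remaining sites. The Ising model with small nonzero coupling constant is both coupled and mixing.

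\section{Copy Codes}\label{sec:copy}

This section examines codes that copy blocks without regard to their surroundings. Their limitations motivate the algorithm of Section~\ref{sec:alg}.

\subsection{The Surface Barrier}

A \emph{window} is a finite sequence of distinct sites, and its content is the corresponding sequence of symbols. A \emph{window system} is a fixed set of windows in $\Z_{\ge0}^d$ such that, for some $D$ and all $\ell$, each site lies in at most $(\ell+1)^D$ windows of size at most $\ell$. The boxes, each listed lexicographically, form a window system. So do the intervals of any fixed scan of the orthant. All windows below belong to a given system.

A \emph{source} of a window is a window with the same content and with a different site in every position. A \emph{copy parsing} of $x^n$ is a family of $c$ disjoint windows in $\Lambda_n$, each having a source in $\Lambda_n$. The remaining $T$ sites are \emph{literals}, and the \emph{cost} of the parsing is $T+\log c!$. The cost is a lower bound on the length of any code that writes the literals verbatim and spends at least $\log i$ symbols on the $i$-th pointer. An example is the LZ code along a scan that has $\Lambda_n$ as an initial segment.

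\begin{theorem}\label{thm:barrier}
Fix a window system and a coupled mixing Gibbs measure $\mu$. There is a $\kappa>0$ such that, almost surely for all large $n$, every copy parsing of $x^n$ has cost at least
\[
n^d\bigl(h+\kappa(\log n)^{-1/d}\bigr).
\]
\end{theorem}

\begin{IEEEproof}
We show that a copy parsing is essentially no better than a product measure over its blocks, and that all such measures lose a surface term.

\emph{Part one.} Take two windows of size $\ell$ that differ in every position. Equality of their contents links at least $\ell$ sites into groups of two or more. One symbol from each group then prescribes at least $\ell/2$ others, so equality has probability at most $(1-\delta)^{\ell/2}$. There are polynomially many windows in $\Lambda_n$. Hence, almost surely for large $n$, those with a source in $\Lambda_n$ have size at most $L:=C\log n$, for a suitable constant $C$.

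Let $n$ be a power of two. Call a window $S\subseteq\Lambda_n$ of size at most $L$ \emph{rare} if it has a source in $\Lambda_n$ and
\[
\mu(x(S))\le\eta:=n^{-d}A^{-(\log n)^{1/3}}.
\]
This forces $\delta^{|S|}\le n^{-d}$, so $|S|$ is of order $\log n$. There are $(\log n)^{O(1)}$ possible sources within distance $\log n$ of $S$. By the previous paragraph, they contribute at most a negative power of $n$ to the probability that $S$ is rare. By~\eqref{eq:far}, each of the at most $n^d(L+1)^D$ other possible sources contributes at most $2\eta$. The expected total size of the rare windows is thus at most $n^d(\log n)^{O(1)}A^{-(\log n)^{1/3}}$.

Apply Markov's inequality and the Borel-Cantelli lemma along the powers of two, and round a general $n$ up to such a power. Almost surely for large $n$, apart from windows of total size $O(n^d/\log n)$, every window $S\subseteq\Lambda_n$ with a source in $\Lambda_n$ satisfies
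\begin{equation}\label{eq:notrare}
-\log\mu(x(S))\le d\log n+O((\log n)^{1/3}).
\end{equation}

\emph{Part two.} Fix a partition of $\Lambda_n$ into parts of size at most $L$, and a law $\nu$ on $\Acal^{\Lambda_n}$ under which the parts are independent. By the edge-isoperimetric inequality, a set $S\subset\Z^d$ has at least $2d|S|^{1-1/d}$ boundary edges. Hence at least $dn^dL^{-1/d}-dn^{d-1}$ edges join different parts. A random choice shows that the parts can be colored with two colors so that at least half of these edges join different colors. Among those, select greedily
\[
J=\lfloor\kappa_1n^dL^{-1/d}\rfloor
\]
edges at distance greater than $R$ from each other and from $\Z^d\setminus\Lambda_n$, where $\kappa_1=\kappa_1(d,R)>0$.

Let $\alpha$ and $\beta$ be the configurations on the selected endpoints of the first and second color, and let $y$ be the configuration on the rest of $\Lambda_n$. Given $y$, the variables $\alpha$ and $\beta$ are independent under $\nu$, with laws $\nu_1^y$ and $\nu_2^y$. Under $\mu$, the selected edges $e$ are independent given $y$, with laws $\mu_e^y$.

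The $A\times A$ matrix $G_e^y$ of square roots of the entries of $\mu_e^y$ has Frobenius norm one. It has rank at least two, because $\mu$ is coupled. Only finitely many such matrices occur, so their operator norms are at most some $\theta<1$. Therefore
\[
\sum_{w}\sqrt{\mu^n(w)\nu(w)}
=\sum_y\sqrt{\mu(y)\nu(y)}\,\Bigl\langle\sqrt{\nu_1^y},\Bigl(\bigotimes_eG_e^y\Bigr)\sqrt{\nu_2^y}\Bigr\rangle\le\theta^J.
\]
By Markov's inequality, outside an event of probability at most $\theta^{J/2}$,
\begin{equation}\label{eq:product}
-\log\nu(x^n)\ge-\log\mu(x^n)+J\log(1/\theta).
\end{equation}

\emph{Part three.} We may restrict attention to parsings of cost at most $2n^d$, for which $c=O(n^d/\log n)$. The number of families of this many disjoint windows of size at most $L$ is $A^{O(n^d\log\log n/\log n)}=A^{o(J)}$. For each family, let $\nu$ be the product of the $\mu$-marginals on its windows and of uniform laws on the other sites. By a union bound, almost surely for large $n$, \eqref{eq:product} holds for all these $\nu$.

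Given a copy parsing, turn the windows violating~\eqref{eq:notrare} into literals. This raises the cost by at most $O(n^d/\log n)$. For the new parsing,
\[
-\log\nu(x^n)\le T+\log c!+c\log(en^d/c)+O(c(\log n)^{1/3})=T+\log c!+o(J).
\]
Now \eqref{eq:product} and \eqref{eq:aep} give the claim.
\end{IEEEproof}

\subsection{The Recurrence-Based Algorithm}

We recall $\SRU_\phi$, $0<\phi<1$, from~\cite{KMSS}. It starts with $m=0$ and block size $k=1$. Having covered $\Lambda_m$, it cuts the shell $\Lambda_{\lfloor m/k\rfloor k+k}\setminus\Lambda_{\lfloor m/k\rfloor k}$ into cubes of side $k$. It then increases $k$ by one if at least a $\phi$-fraction of the $k$-blocks share their content with another $k$-block.

A leading sub-cube of a block is one that contains its smallest site. Each block is encoded by a pointer to the earlier block with the largest matching leading sub-cube, the side of that sub-cube, and the remaining symbols verbatim. If there are $c$ blocks, we allow any length between $\log i$ and $\log c+1$ for the $i$-th pointer. The code is denoted by $\mathsf S_\phi(x^n)$.

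On a constant array, the shell of block size $k\ge2$ is $\Lambda_{2k}\setminus\Lambda_k$, by induction: it contains $2^d-1\ge3$ equal blocks, so the size increases at once. The first $k$-block has at least $k^d-(k-1)^d$ verbatim symbols. Summing gives $|\mathsf S_\phi(x^n)|\ge2^{-d}n^d$ for even $n$, although the entropy is zero. So the main theorem of~\cite{KMSS} does not hold for all processes of entropy zero. For mixing Gibbs measures it can be made quantitative.

\begin{theorem}\label{thm:sru}
Let $\mu$ be a mixing Gibbs measure and $0<\phi<1$. There is a $\kappa'$ such that, almost surely for large $n$,
\[
|\mathsf S_\phi(x^n)|/n^d-h\le\kappa'(\log n)^{-1/d}.
\]
If $\mu$ is also coupled, the reverse inequality holds with some constant $\kappa>0$ in place of $\kappa'$.
\end{theorem}

\begin{IEEEproof}
The block size increases only after a repetition. By Part one above, the size in use at side $m$ satisfies $k^d=O(\log m)$. It tends to infinity, since there are finitely many $k$-words. Blocks that overlap earlier ones occur only in the first shell of each size and in an incomplete last shell. These shells account for $n^{d-1}(\log n)^{O(1)}$ sites and code symbols. The copied sub-cubes of all other blocks form a copy parsing, so Theorem~\ref{thm:barrier} gives the lower bound.

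For the upper bound, call $\Lambda_m\setminus\Lambda_{m'}$ a \emph{region} if $m'<m$ are multiples of a block size $k\le\log m$. It consists of $N\ge m/\log m$ blocks. For each $m$ there are at most $m\log m$ regions. We use the following fact.

\smallskip
$(\ast)$ \emph{Let $f_k\colon\Acal^{\Lambda_k}\to[0,k]$ have means at most a constant $\zeta>0$. Almost surely, in all but finitely many regions, the average of $f_k$ over the blocks is at most $3\zeta$.}
\smallskip

To see this, split the blocks into $(\log m)^{O(1)}$ classes, with distances greater than $\log m$ within each class. By~\eqref{eq:far}, the successive conditional means within a class are at most $2\zeta$. Azuma's inequality, applied to each class, bounds the failure probability by $\exp(-m/(\log m)^{O(1)})$. This is summable over all regions.

Let $\zeta=\min(\phi,1-\phi)/8$. Call a $k$-word $w$ typical if $|\log\mu(w)+hk^d|\le C_1k^{d-1}$. By~\eqref{eq:var} we can choose $C_1$ so that the atypical words have probability at most $\zeta$. By $(\ast)$, they occupy at most $3\zeta N$ blocks of a region. For a large constant $C_2$ and all large $k$, there are two consequences.
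\begin{itemize}
\item Suppose that $N\ge A^{hk^d+C_2k^{d-1}}$. There are at most $\zeta N$ typical words, so at most $4\zeta N$ blocks have unshared content. The block size increases.
\item Suppose that $N\le A^{hk^d-C_2k^{d-1}}$. By~\eqref{eq:gibbs}, given the earlier blocks of the region, a block repeats one of their typical words with probability at most $\zeta$. By Azuma's inequality this happens at most $2\zeta N$ times, in all but finitely many regions. Then at most $7\zeta N<\phi N$ blocks have shared content. The block size does not increase.
\end{itemize}

Let $c$ be the number of blocks in the complete shells of $\Lambda_n$, and $k_*$ their largest side. Then $n^d/(\log n)^{O(1)}\le c=O(n^d)$. By the first item, there are at most $A^{hk^d+C_2k^{d-1}}+O(n^{d-1})$ blocks of side $k$. Together with the second item for $k=k_*-1$, this gives
\begin{equation}\label{eq:size}
\log c=hk_*^d+O(k_*^{d-1}).
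\end{equation}
So $k_*$ has order $(\log n)^{1/d}$. The same estimates show that, for a large constant $C_3$, at most $c/k_*$ blocks have side below $k_*-C_3$. Comparing volumes gives $ck_*^d\le n^d(1+O(1/k_*))$. By~\eqref{eq:size}, the pointers and side lengths cost at most $hn^d+O(n^d/k_*)$.

The number of verbatim symbols is at most $dk_*^{d-1}$ times the number of pairs (block, $j$) for which the leading $j$-word is new. For a $k$-word $w$, let $f_k(w)$ count the $j\le k$ with $-\log\mu(w^j)>hk^d-C_4k^{d-1}$. By~\eqref{eq:size}, for large $C_4$ the number of new pairs not counted by these functions is at most $k_*A^{hk_*^d-C_4k_*^{d-1}}\le c$.

Since $k^d-j^d\ge(k-j)k^{d-1}$, \eqref{eq:var} shows that $f_k$ counts $j$ with probability $O((h(k-j)-C_4)^{-2})$ whenever $h(k-j)>C_4$. Hence the $f_k$ have bounded means, and by $(\ast)$ they count $O(c)$ pairs in total. The verbatim symbols therefore cost $O(ck_*^{d-1})=O(n^d/k_*)$.
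\end{IEEEproof}

\section{Sequential Algorithm}\label{sec:alg}

We first define a code $\Code_t$ that works in shells of a fixed thickness $t$, and remove this parameter at the end. The code has a \emph{plain} variant with fixed-length pointers and a \emph{weighted} variant.

For $m=0,t,2t,\dots$, the shell $\Lambda_{m+t}\setminus\Lambda_m$ is the disjoint union of the \emph{slabs}
\[
F_{m,a}:=\{u\in\Lambda_{m+t}\colon u_a\ge m,\ u_b<m\text{ for }b<a\},\qquad a=1,\dots,d.
\]
While working on $F=F_{m,a}$, we describe a site $u$ by its $d-1$ \emph{lateral} coordinates $u_b$, $b\ne a$, and its \emph{height} $u_a-m$. Let $r=r(m)$ be the largest positive integer with
\begin{equation}\label{eq:r}
2\cdot3^d\,t\,r^{d-1}\le\log m,
\end{equation}
and let $r=1$ if there is none. For an \emph{anchor} $z\in r\Z^{d-1}$ and $\rho\ge1$, put
\[
\Gamma_\rho:=(z+[0,\rho)^{d-1})\times[0,t),\qquad
\Omega_\rho:=(z+[-r,\rho+r)^{d-1})\times[-t,t),
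\]
and $\Gamma_0=\Omega_0=\emptyset$. The block will grow through the boxes $\Gamma_\rho$, and its collar through the boxes $\Omega_\rho$. We call $\Gamma_r$ the \emph{grid box} of $z$, and $\Gamma_r\cap F$, if nonempty, its \emph{cell}.

\subsection{The Coding Algorithm}

Let $E$ be the set of sites encoded so far. We read an infinite string $\xi$ over $\Acal\cup\{\circ,\bullet\}$ at the anchor $z$, in rounds $\rho=1,2,\dots$. Each round makes two passes, in lexicographic order.
\begin{enumerate}
\item For each $u\in\Omega_\rho\setminus\Omega_{\rho-1}$, write $x(u)$ if $u\in E$, write $\circ$ if $u\in F\setminus E$, and write $\bullet$ otherwise. These letters are \emph{free}.
\item For each $u\in\Gamma_\rho\setminus\Gamma_{\rho-1}$ that has been marked $\circ$, write $x(u)$. These letters are \emph{paid}.
\end{enumerate}
The \emph{skeleton} of a string is obtained by replacing its paid letters with blanks. The decoder knows the skeleton of $\xi$. Given $t$, $a$, and $r$, the skeleton of a prefix determines whether the next letter is paid, and the position of its site relative to the anchor.

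A \emph{dictionary} $\Dcal$ is a finite set of such strings that contains the empty string and is closed under taking prefixes. The next \emph{word} $w$ is the shortest prefix of $\xi$ not in $\Dcal$. Its \emph{block} is the set of sites of its paid letters, which may be empty.

In the plain variant, $w$ is encoded by three items:
\begin{enumerate}
\item its length $|w|$, in a prefix code with $O(\log(|w|+1))$ symbols;
\item a pointer to $w$ without its last letter, using $\lceil\log N\rceil$ symbols, where $N$ is the number of entries of $\Dcal$ with the same skeleton as this prefix;
\item the last letter, if it is paid.
\end{enumerate}

In the weighted variant, let $N(v)$ count the earlier words parsed with $\Dcal$ that begin with $v$. If the letter following $v$ is paid, put
\[
\omega(b\mid v):=\frac{N(vb)+1}{\sum_{b'\in\Acal}N(vb')+A},\qquad b\in\Acal.
\]
Let $\omega(w)$ be the product of these weights over the paid letters of $w$. This is a probability distribution on the possible next words, given the skeleton of $\xi$. We point to $w$ with a prefix code of lengths $\lceil-\log\omega(w)\rceil$.

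\subsection{The Parsing Algorithm}

There is one dictionary $\Dcal_{a,r}$ for each pair $(a,r)$, initially containing only the empty string. Its \emph{recurrence threshold} is $\tau=1$ in the plain variant and $\tau=tr^{d-1}$ in the weighted variant. The code $\Code_t$ is produced as follows.
\begin{enumerate}
\item Visit the slabs in order of increasing $m$, and then of increasing $a$. Within a slab, visit the cells in the lexicographic order of their anchors.
\item While the current cell is not contained in $E$, parse and encode one word at its anchor, using $\Dcal_{a,r}$.
\item After each word, add its block to $E$. If this word has now been parsed $\tau$ times with $\Dcal_{a,r}$, add it to $\Dcal_{a,r}$.
\end{enumerate}
Blocks are disjoint and may extend far beyond the cell in which they start. The proof of Lemma~\ref{lem:count} shows that Step~2 terminates. In the plain variant, the words of a dictionary are distinct and each extends an earlier entry by one letter, exactly as in~\cite{LZ78}.

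Finally, we let the encoder choose $t$. The \emph{cut points} are $0$, $1$, and, for $\Delta=1,2,4,\dots$, the multiples of $\Delta$ in $[2^\Delta,2^{2\Delta}]$. For consecutive cut points $m<m+\Delta$, the encoder computes the part of $\Code_t$ describing $\Lambda_{m+\Delta}\setminus\Lambda_m$, for each divisor $t$ of $\Delta$. It sends the best $t$, using $\Delta$ symbols, followed by that part. The decoder can rebuild the state of every $\Code_t$ from $x^m$.

Parts that have been written never change. The $O(n^{d-1}\log n)$ symbols beyond the last cut point $n'\le n$ are kept verbatim until the next cut point is reached. We call the resulting code $\Code(x^n)$. It is a prefix code for each $n$. For every fixed power of two $t$ and all $n\ge2^t$,
\begin{equation}\label{eq:select}
|\Code(x^n)|\le|\Code_t(x^{n'})|+O(n^{d-1}\log n).
\end{equation}

\section{Optimality}\label{sec:opt}

Put $\epsilon_n=1/\log n$ for the weighted variant and $\epsilon_n=\log\log n/\log n$ for the plain variant. Neither variant depends on the source.

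\begin{theorem}\label{thm:main}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] For all $R,K$ there are $C,n_0$, depending only on $d,A,R,K$, such that for every $(R,K)$-model, every array $x$, and every $n\ge n_0$,
\[
|\Code(x^n)|\le-\log W_{\Lambda_n}(x)+Cn^d\bigl(\epsilon_n+(\log n)^{-1/(d-1)}\bigr).
\]
For every Gibbs measure $\mu$, the same bound holds with $\mu(x^n)$ in place of $W_{\Lambda_n}(x)$, with constants depending on $\mu$.
\item[(b)] For every mixing Gibbs measure $\mu$, uniformly in $x$,
\[
|\Code(x^n)|\le-\log\mu(x^n)+O(n^d\epsilon_n).
\]
Moreover, $|\Code(x^n)|/n^d=h+O(\epsilon_n)$ almost surely.
\item[(c)] For every stationary $\mu$, with ergodic components $\mu_x$,
\[
\lim_{n\to\infty}|\Code(x^n)|/n^d=h(\mu_x)\quad\text{for $\mu$-almost every $x$}.
\]
\end{enumerate}
\end{theorem}

\subsection{Outline of the Proof}

Lemma~\ref{lem:count} counts the words. Lemma~\ref{lem:predict} shows that the code competes with every rule that predicts a paid letter from the preceding letters of its word. Two such rules are then constructed. Proposition~\ref{prop:model} cuts a local model into long prisms, on which it becomes a Markov chain. Proposition~\ref{prop:mixing} treats mixing measures by conditioning on the collar.

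\subsection{Formal Proof}

Fix $t$ and let $n$ be a large multiple of $t$. Constants may depend on $t$. Let $w_1,\dots,w_c$ be the words of $\Code_t(x^n)$. For $\sqrt n\le m\le n$, the radius $r(m)$ has order $(\log n)^{1/(d-1)}$. A slab has at most $\lceil n/r(m)\rceil^{d-1}$ cells. Treating $m<\sqrt n$ separately, we obtain
\begin{equation}\label{eq:cells}
\sum_{\text{cells}}1=O\Bigl(\frac{n^d}{\log n}\Bigr),\qquad
\sum_{\text{cells}}r^{d-2}=O\Bigl(\frac{n^d}{(\log n)^{1/(d-1)}}\Bigr).
\end{equation}

\begin{lemma}\label{lem:count}
In both variants, $c=O(n^d/\log n)$. In the weighted variant, the dictionaries in use have $O(n^d/\log^2n)$ entries in total. In the plain variant, $\sum_i\log(|w_i|+1)=O(n^d\log\log n/\log n)$.
\end{lemma}

\begin{IEEEproof}
At each anchor, at most one word finishes the cell. Any other word stops before round $r$ is complete, so its length is less than $|\Omega_r|+|\Gamma_r|\le3^dtr^{d-1}$. By~\eqref{eq:r} and $A+2\le A^2$, there are $O(n)$ strings this short. Each is parsed at most $\tau=O(\log n)$ times with each of the $O(\log n)$ dictionaries. These words therefore number $O(n\log^2n)$, and \eqref{eq:cells} gives the first claim.

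Dictionaries with $r<r(\sqrt n)$ are used only for $m<\sqrt n$, so they have $O(n^{d/2})$ entries. In the weighted variant, every nonempty entry of any other dictionary accounts for $\tau$ words, and $\tau$ has order $\log n$. This gives the second claim.

Let $\lambda=\lceil\log n\rceil$, and call a word long if it completes round $\lambda r$. After a long word at $z$, no further word of its slab starts at any of the anchors $z+jr(1,\dots,1)$, $0\le j<\lambda$. Since anchors are visited lexicographically, these sets of $\lambda$ anchors are disjoint for different long words of the slab. A slab thus has at most $(n/r+\lambda+1)^{d-1}/\lambda$ long words, and there are $O(n^d/\log^2n)$ in total. Each has length at most $c$, because the dictionaries are closed under prefixes. All other words have length $(\log n)^{O(1)}$. The third claim follows.
\end{IEEEproof}

A \emph{predictor} $q$ specifies a distribution $q(\cdot\mid v)$ on $\Acal$ for each pair $(a,r)$ and each string $v$ whose next letter is paid. Let $q(w)$ be the product of these probabilities over the paid letters of $w$. The \emph{loss} of $q$ is $Q:=-\sum_i\log q(w_i)$.

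\begin{lemma}\label{lem:predict}
Uniformly over arrays and predictors, $|\Code_t(x^n)|\le Q+O(n^d\epsilon_n)$.
\end{lemma}

\begin{IEEEproof}
\emph{Plain variant.} Fix a dictionary, and let $c_y$ be its final number of entries with skeleton $y$. These entries are distinct, so their values $q(w)$ sum to at most one. Jensen's inequality gives
\[
c_y\log c_y\le-\sum_{w\text{ with skeleton }y}\log q(w),
\]
where the sum runs over these entries. For a nonempty skeleton $y$, let $y^-$ be $y$ without its last letter. The pointers of the words with skeleton $y$ cost at most
\[
c_y(\log c_{y^-}+1)\le c_y\log c_y+c_{y^-}\log e+c_y.
\]
Each skeleton has at most $A+2$ extensions by one letter. Summing over all skeletons and dictionaries bounds the pointer cost by $Q+O(c)$. The last letters cost at most $c$, and Lemma~\ref{lem:count} bounds the cost of the lengths.

\emph{Weighted variant.} Fix a dictionary entry $v$ whose next letter is paid. Let $N_b$ be the final value of $N(vb)$, and $N=\sum_bN_b\le c$. The product of all weights used at $v$ is
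\[
\binom{N+A-1}{A-1}^{-1}\frac{\prod_bN_b!}{N!}\ \ge\ (N+1)^{-(A-1)}\prod_bq(b\mid v)^{N_b},
\]
since a multinomial probability is at most one. Thus each entry costs at most $(A-1)\log(c+1)$ more than under $q$. Rounding adds at most $c$ in total. Now apply Lemma~\ref{lem:count}.
\end{IEEEproof}

Every site of $\Lambda_n$ supplies exactly one paid letter of one word. This orders the sites. Let $E_u$ be the set of sites preceding $u$. In the coordinates of the slab of $u$, let $V_u$ consist of the sites of height in $[-t,t)$ at lateral distance at most $r$ from $u$. If $u\in\Gamma_\rho$, then $V_u\subseteq\Omega_\rho$. Hence:

\smallskip
$(\dagger)$ \emph{The letters that precede the paid letter of $u$ in its word determine the lateral coordinates of $u$ modulo $r$, the set $E_u\cap V_u$ relative to $u$, and the symbols on this set.}
\smallskip

Any rule that uses only this information and the pair $(a,r)$ defines a predictor. The order of the sites depends on $x$. This causes no difficulty, because for a fixed $x$ the chain rule holds in every order.

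\begin{proposition}\label{prop:model}
Let $t\ge R$. For every $(R,K)$-model there is a predictor with
\[
Q\le-\log W_{\Lambda_n}(x)+O\bigl(n^d(\log n)^{-1/(d-1)}\bigr)
\]
for all $x$. The constant depends only on $d,A,t,R,K$.
\end{proposition}

\begin{IEEEproof}
We use a version of the classical passage from a transfer matrix to a Markov chain~\cite{Parry} that needs no irreducibility. Fix $(a,r)$. For configurations $y,y'$ of a grid box, place $y'$ directly above $y$. Let $M(y,y')$ be the product of $\psi$ over the translates of $\Lambda_R$ that lie in the union of the two boxes and meet the upper one.

Consider a stack of $j$ grid boxes above $y$. At most $Rr^{d-1}$ of the corresponding factors involve $y$, and the others form the weight $W_B$ of the stack $B$. Since $|\partial B|\le2r^{d-1}+2djtr^{d-2}$,
\[
(M^j\mathbf 1)(y)\le A^{K(R+2)r^{d-1}+2dKtr^{d-2}j}.
\]
Put $\theta=2A^{2dKtr^{d-2}}$ and $g=\sum_{j\ge0}\theta^{-j}M^j\mathbf 1$. Then $1\le g\le2A^{K(R+2)r^{d-1}}$ and $Mg\le\theta g$. So there is a stochastic matrix $\pi$ with
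\begin{equation}\label{eq:pi}
\pi(y,y')\ge\frac{M(y,y')g(y')}{2\theta g(y)}+\frac12A^{-tr^{d-1}}.
\end{equation}

To predict $x(u)$, look at the grid box containing $u$ and at the congruent box directly below it. If the lower box is completely encoded, with content $y$, use $\pi(y,\cdot)$ conditioned on the sites of the upper box that lie in $E_u$. Otherwise use the uniform distribution. By $(\dagger)$, this is a predictor. The case that applies does not change during a slab. By the chain rule and~\eqref{eq:pi}, the loss on any cell is at most $tr^{d-1}+1$.

Call a cell full if it equals its grid box. The radius $r(m)$ is nondecreasing and the slabs widen with $m$. Hence the full cells with given $(a,r,z)$ form a single stack, which we call a \emph{prism}. Let their contents be $y_0,\dots,y_J$. For $j\ge1$, the loss on the $j$-th cell is exactly $-\log\pi(y_{j-1},y_j)$. The factors $g$ in~\eqref{eq:pi} telescope, so the loss on the prism is at most
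\begin{equation}\label{eq:prism}
-\sum_{j=1}^J\log M(y_{j-1},y_j)+O(Jr^{d-2}+r^{d-1}).
\end{equation}
For each of the $O(\log n)$ pairs $(a,r)$ there are at most $(n/r)^{d-1}$ prisms. The terms $r^{d-1}$ therefore sum to $O(n^{d-1}\log n)$. A slab has $O((n/r)^{d-2})$ cells that are not full. Their total volume and loss, over all slabs, are also $O(n^{d-1}\log n)$.

The factors $\psi$ occurring in~\eqref{eq:prism}, over all prisms, are distinct factors of $W_{\Lambda_n}(x)$. Each cell of a prism except the first contributes $t\max(r-R+1,0)^{d-1}$ of them, which is its volume up to $O(r^{d-2})$. So the number of omitted factors is $O(\sum_{\text{cells}}r^{d-2}+n^{d-1}\log n)$. Each is at most $A^K$. Summing \eqref{eq:prism} and using \eqref{eq:cells} proves the claim.
\end{IEEEproof}

\begin{proposition}\label{prop:mixing}
Let $\mu$ be a mixing Gibbs measure and $t\ge R$. There is a predictor with $Q\le-\log\mu(x^n)+O(n^d/\log n)$ for all $x$.
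\end{proposition}

\begin{IEEEproof}
Predict $x(u)$ with $\mu(\,\cdot\mid x(E_u\cap V_u))$. This is a predictor, by stationarity and $(\dagger)$. Call $u\in F_{m,a}$ exceptional if $m<\sqrt n$, or if some site of $V_u$ with negative height lies outside $\Lambda_m$. There are $O(n^{d-1}\log n)$ exceptional sites, each with loss at most $\log(1/\delta)$.

Let $u$ be any other site. Then $r\ge R$ for large $n$. Extend $x$ arbitrarily to $\Z^d$, and put
\[
U=B_{r-R}(u)\cap\{\text{height}\ge0\},\qquad
G=\bigl(B_r(u)\cap\{\text{height}\ge-t\}\bigr)\setminus U.
\]
Every translate of $\Lambda_R$ that meets $U$ lies in $U\cup G$. Let $S$ be either $E_u$ or $E_u\cap V_u$. No site of $E_u$ has height $t$ or more, so $S\cap U$ is the same in both cases. By the Gibbs property, so is $\mu(x(u)\mid x(S\cup G))$.

Since $u$ is not exceptional, $S$ contains $G\cap B_{r-R}(u)$. Thus $S$ and $S\cup G$ agree inside $B_{r-R}(u)$. Applying \eqref{eq:ssm} twice for each choice of $S$ gives
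\[
\bigl|\log\mu(x(u)\mid x(E_u\cap V_u))-\log\mu(x(u)\mid x(E_u))\bigr|\le4C_0e^{-\gamma(r-R)}.
\]
The right side is $o(1/\log n)$, because $r$ has order $(\log n)^{1/(d-1)}$. Sum over $u$ and use $\prod_u\mu(x(u)\mid x(E_u))=\mu(x^n)$.
\end{IEEEproof}

It remains to combine these estimates.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $t$ be the least power of two with $t\ge R$. Apply \eqref{eq:select}, Lemma~\ref{lem:predict}, and Proposition~\ref{prop:model} at the last cut point $n'$. Since $\psi\le A^K$,
\[
-\log W_{\Lambda_{n'}}(x)\le-\log W_{\Lambda_n}(x)+O(n^{d-1}\log n).
\]
This proves (a) for models, and \eqref{eq:gibbs} gives it for Gibbs measures. Using Proposition~\ref{prop:mixing} and $\mu(x^{n'})\ge\mu(x^n)$ instead proves the first statement of (b).

For any measure $\mu$, Kraft's inequality shows that the event $|\Code(x^n)|\le-\log\mu(x^n)-2\log n$ has probability at most $n^{-2}$. This is Barron's argument~\cite{Barron}. Hence, almost surely for large $n$,
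\begin{equation}\label{eq:barron}
|\Code(x^n)|>-\log\mu(x^n)-2\log n.
\end{equation}
Together with~\eqref{eq:aep}, this completes (b).

For (c), let $p_{R,n}$ be the empirical distribution of all overlapping $R$-words of $x^n$. The constants in (a) are uniform in the model, so we may take $\psi=p_{R,n}^{1/R^d}$. For every array and every fixed $R$, this gives
\[
\frac{|\Code(x^n)|}{n^d}\le\frac{H(p_{R,n})}{R^d}+O\bigl(\epsilon_n+(\log n)^{-1/(d-1)}\bigr).
\]
If $\mu$ is ergodic, then $p_{R,n}\to\mu^R$ almost surely for every $R$, by the pointwise ergodic theorem. Letting $R\to\infty$ bounds the upper limit of the compression ratio by $h(\mu)$. The Shannon-McMillan-Breiman theorem for $\Z^d$~\cite{OW} states that $-n^{-d}\log\mu(x^n)\to h(\mu)$ almost surely. So \eqref{eq:barron} gives the matching lower limit. The stationary case follows by ergodic decomposition.
\end{IEEEproof}

\section{Remarks}\label{sec:remarks}

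For a coupled mixing Gibbs measure, $\SRU_\phi$ needs $\log n$ of order $\varepsilon^{-d}$ to come within $\varepsilon$ of the entropy. The choice of $\phi$ can affect only the constant. For the weighted variant of our algorithm, $\log n$ of order $\varepsilon^{-1}$ suffices in every dimension. The plain variant also passes the barrier, and it uses no frequency counts. The gain therefore comes from the collar.

Theorem~\ref{thm:barrier} concerns fixed window systems and pointers of at least $\log i$ symbols. It does not cover data-dependent scans or entropy-coded pointers. We also do not claim that our rates are optimal among all universal codes. Mixtures over a known parametric family can converge faster.

For $d\ge3$ and Gibbs measures that are not mixing, our bound is $O((\log n)^{-1/(d-1)})$. The loss comes from the lateral faces of the prisms in Proposition~\ref{prop:model}. We do not know whether a code of Lempel-Ziv type can achieve $O(1/\log n)$ in that generality.

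\end{document}
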